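# Ockham's Razor, Statistical Power, and the Limits of Retraction Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly (2007) justified Ockham's razor by showing that it minimizes both the number and the times of retractions on the way to the truth. He proposed extending the argument to statistics, with retractions measured by drops in the chance of an answer and their times measured by power. This paper finds a sharp limit to that extension for nested, closed hypotheses about a normal mean with known covariance.

Call a method *κ-prompt* if, at all large sample sizes $n$, it detects departures of size $\kappa\sqrt{2\log\log n/n}$ from a hypothesis with chance at least one half. Call it *Ockham* if it never prefers a more complex answer to one that contains the sample mean. For semialgebraic hypotheses, prompt Ockham methods come arbitrarily close to Kelly's retraction bounds. But there is a problem with two answers, one of them a Cantor-like set, in which the following holds whenever $2/\pi<\kappa<1$. Every κ-prompt Ockham method incurs infinite retractions in a simplest world, whereas a convergent, κ-prompt violator of the razor incurs at most $1+\varepsilon$ in every world. For each κ, the optimal exponent of growth of retractions in this problem, as a power of $\log n$, is $(1-\kappa^2)_+$ for convergent Ockham methods and $(1-\pi^2\kappa^2/4)_+$ for arbitrary convergent methods. No problem of the stated kind is worse.

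## 1 The Timing Puzzle

A scientist would like to take back as few conclusions as possible, and to take back the mistaken ones as soon as possible. One might expect those aims to conflict. Kelly's (2007) argument for Ockham's razor rests on the discovery that, with infallible data, they do not. In the problems he considers, a convergent method that favors the simplest answer, and keeps it while it remains simplest, is optimal in both respects over each class of equally complex worlds. In particular, it retracts at most $k$ times in worlds of complexity $k$.

Real data are noisy, and item (4) of Kelly's conclusion names a statistical version of the theorem as the goal of the project. A retraction is to be a drop in the chance of producing an answer as the sample grows, and retracting early is to correspond to having high power. Do the two aims still agree? And if they conflict, does Ockham's razor still make the best of them?

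Several parts of the project have since been carried out. Kelly and Mayo-Wilson (2010a) extended the efficiency theorem to randomized methods. They also defined total retractions in chance for statistical problems and proved that a chain of $k+1$ hypotheses, each approximable by the next, forces $k$ such retractions in the worst case (2010b). Genin and Kelly (2017) characterized statistical solvability in the limit. Genin (2018) studied methods whose chance of being right never falls by much and connected them with a probabilistic form of the razor. These results do not require effects to be detected at any given speed.

It may seem that sequential analysis has already settled the matter. Tests of power one must take on the order of $D^{-2}\log\log(1/D)$ observations to detect some small effects of size $D$ (Farrell 1964; for a recent generalization, Agrawal et al. 2026). The same iterated logarithm governs almost sure model selection (Hannan and Quinn 1979). But those results concern what happens along a sample path. Retractions in chance depend only on the distribution of the output at each sample size separately. Indeed, it is shown below that for semialgebraic hypotheses about a normal mean, keeping them small requires no iterated logarithm at all.

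For general closed hypotheses about a normal mean the situation is different. There is then an unavoidable trade between retractions in chance and their times, and its exponent can be computed exactly. Furthermore, the best terms are unavailable to Ockham methods. Over a whole range of speeds, one can keep retractions finite only by sometimes choosing the complex answer *when the simple answer fits the data perfectly*.

The mechanism has a precedent. Tests designed to have nearly constant rejection probability on a composite null hypothesis, or on its boundary, sometimes reject on seemingly innocent data (Berger 1989, van Garderen and van Giersbergen 2021). Perlman and Wu (1999) criticized them for it. The use of complex analysis to study such tests goes back to Linnik (1968). That literature compares different worlds at one sample size. The example below converts variation across worlds into variation across time in one world, where it counts as retraction.

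## 2 Nested Statistical Problems

You observe independent vectors $X_1,X_2,\ldots$ with distribution $N(\theta,I_d)$. The *world* $\theta\in\mathbb R^d$ is unknown. Write $\bar X_n$ for the sample mean, $Z$ for a standard normal vector, $\gamma$ for its density, and $\Phi$ for the univariate normal distribution function. Let $x_+=\max(x,0)$, and let $[A]$ be 1 if $A$ holds and 0 otherwise.

A *nested problem* is a finite or infinite chain of nonempty, closed subsets of $\mathbb R^d$:

$$C_0\subset C_1\subset C_2\subset\cdots.$$

Let $m$ be the last index, with $m=\infty$ if there is none. The presupposition is that $\theta\in K=\bigcup_i C_i$. The potential answers are $T_0=C_0$ and $T_k=C_k\setminus C_{k-1}$. The worlds in $T_k$ have *complexity* $k$, and answer $T_k$ is identified with the number $k$.

A *method* $\sigma$ produces, at each sample size $n$, an answer or '?'. Its output $\sigma_n$ is a measurable function of the first $n$ observations and, possibly, an independent random seed. The event $\sigma_n>i$ is that the output is an answer greater than $i$. A method is a *solution* iff $P_\theta(\sigma_n=k)\to1$ for each $k$ and each $\theta\in T_k$.

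With noisy data, there is room to dispute how well a simple hypothesis must fit before the razor protects it. For a negative result, it is best to demand very little. Say that $\sigma$ *violates Ockham's razor* at $n$ iff

$$\bar X_n\in C_i\quad\text{and}\quad\sigma_n>i,\qquad\text{for some }i.$$

In that event, $C_i$ already attains the unrestricted maximum of the likelihood, so the added complexity buys no improvement in fit. A method is *Ockham* iff violations have chance zero. Every rule that maximizes likelihood subject to a penalty increasing with complexity is Ockham in this sense. Suspending judgment is never a violation.

## 3 Retractions and Their Times

Following Kelly and Mayo-Wilson (2010b), define the *retractions in chance* up to $n$, and in total, by

$$R_n(\sigma,\theta)=\sum_{t=1}^{n-1}\sum_k\big(P_\theta(\sigma_t=k)-P_\theta(\sigma_{t+1}=k)\big)_+,\qquad R(\sigma,\theta)=\lim_n R_n(\sigma,\theta).$$

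Dropping '?' is free. If each $T_i$ lies in the closure of its successor, their forcing argument shows that every solution has $\sup_{\theta\in T_k}R(\sigma,\theta)\geq k$. So $k$ is the benchmark, just as it is for infallible data.

Since effects can be arbitrarily small, the worst-case time of a retraction over a whole complexity class does not distinguish powerful methods from weak ones. To bring power into the comparison, I index times by the size of the effect. Say that $\sigma$ *meets the schedule* $(\rho_n)$ of positive numbers iff for each $i$ there exists $N$ such that

$$n\geq N,\quad\theta\in K,\quad \operatorname{dist}(\theta,C_i)\geq\rho_n\qquad\Longrightarrow\qquad P_\theta(\sigma_n>i)\geq\tfrac12.$$

For $\kappa>0$, say that $\sigma$ is *κ-prompt* iff it meets the schedule $(\kappa\ell_n)$, where

$$\ell_n=\sqrt{\frac{2\log\log n}{n}}\qquad(n\geq3).$$

Thus a κ-prompt method recognizes a small effect of size $D$, with chance at least one half, from sample size $(2\kappa^2+o(1))D^{-2}\log\log(1/D)$ onward.

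Two elementary facts will be used repeatedly. First, suppose that $\sigma$ never outputs '?'. Fix $\theta$ and put

$$z_n(i)=P_\theta(\sigma_n>i),\qquad V_n(i)=\sum_{t=1}^{n-1}|z_{t+1}(i)-z_t(i)|.$$

The chance of answer $k$ is $z_n(k-1)-z_n(k)$, where $z_n(-1)=1$. Its drop is at most the drop in the first term plus the rise in the second. Hence

$$R_n(\sigma,\theta)\leq\sum_{0\le i<m}V_n(i).\tag{1}$$

Note also that $\sum_{i<m}[\theta\notin C_i]$ is the complexity of $\theta$.

Second, let $d=1$, and let $A$ be an event determined by the seed and the first $n$ observations. The Neyman–Pearson lemma gives

$$P_x(A)\geq\tfrac12\quad\Longrightarrow\quad P_\theta(A)\geq\Phi(-\sqrt n\,|x-\theta|).\tag{2}$$

## 4 Where the Razor Is Efficient

Consider first the case in which each $C_i$ is *semialgebraic*, that is, a finite Boolean combination of sets defined by polynomial inequalities. This case includes point null hypotheses and nested linear models. By (2), a solution to the question whether a real mean is zero can meet a schedule only if $\rho_n\sqrt n\to\infty$. It turns out that nothing more is needed.

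**Proposition 1 (no conflict in semialgebraic problems)** *Let each $C_i$ be semialgebraic, let $\rho_n\sqrt n\to\infty$, and let $\varepsilon>0$. Then some Ockham solution $\sigma$ meets $(\rho_n)$ and satisfies $R(\sigma,\theta)\leq k+\varepsilon$ for each $k$ and each $\theta\in T_k$.*

*Proof.* Choose $1=s_1>s_2>\cdots>0$ with $s_{l+1}\leq s_l/2$, and put

$$r(s)=\sum_{l\geq1}\min(s,s_l).$$

Then $r(s)\to0$ as $s\to0$. On $(s_{l+1},s_l]$, the function $r$ is affine with slope $l$, and $l\leq r(s)/s\leq l+2$. Let the $s_l$ decrease so fast that $r(n^{-1/2})\leq\rho_n/2$ for all large $n$.

Given integers $2\leq N_0<N_1<\cdots$, let $\sigma_n$ be the least $i$ such that

$$i=m,\quad\text{or}\quad n<N_i,\quad\text{or}\quad\operatorname{dist}(\bar X_n,C_i)\leq r(n^{-1/2}).$$

This method is Ockham. It is a solution because $r(s)\to0$ and $r(s)/s\to\infty$. It meets the schedule because $P(|Z|<\rho_n\sqrt n/2)\to1$.

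Fix $i<m$. For each $n$, the number $z_n(i)$ is the expectation of

$$A_n=[n\geq N_i]\cdot\big[\operatorname{dist}(\theta+n^{-1/2}Z,C_i)>r(n^{-1/2})\big].$$

Use the same $Z$ for all $n$. Then $V_n(i)$ is at most the expected number of switches in the binary sequence $(A_t)$.

If $|Z|\leq l$, the function $s\mapsto\operatorname{dist}(\theta+sZ,C_i)-r(s)$ is nonincreasing on $[0,s_l]$. Let $N_i^{-1/2}\leq s_{l_i}$, where $l_i$ is still to be chosen. On the event $|Z|\leq l_i$, the sequence $(A_t)$ is therefore nondecreasing, and it vanishes identically if $\theta\in C_i$.

For the remaining event, recall that the subsets of the line in a semialgebraic family have a uniformly bounded number of connected components (van den Dries 1998, chapter 3). So there exists $M_i$ such that each set

$$\{s:\operatorname{dist}(\theta+sZ,C_i)>as+b\}$$

has at most $M_i$ components, whatever $\theta,Z,a,b$ may be. Apply this bound to the pieces of $r$ with slope less than $|Z|$, and apply monotonicity to all the other pieces together. There are then at most $2(M_i|Z|+1)$ switches. Hence

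$$V_n(i)\leq[\theta\notin C_i]+E\big(2(M_i|Z|+1)\,[|Z|>l_i]\big).$$

Choose $l_i$ so that the last term is at most $\varepsilon2^{-i-1}$, and apply (1). ⊣

## 5 A Problem with One Effect

Kelly's general argument makes no use of algebraic form. It depends only on which sequences of answers nature can force. So one might expect the semialgebraic assumption to be dispensable. Here is a problem that shows otherwise.

For $j\geq2$, let

$$p_j=(j!)^{-4},\qquad h_j=p_j/j^2.$$

A *gap of level $j$* is an open interval of radius $h_j$ centered at an integer multiple of $p_j$. Let $C$ be what remains of the real line when all gaps are removed:

$$C=\{\theta\in\mathbb R:\operatorname{dist}(\theta,p_j\mathbb Z)\geq h_j\text{ for all }j\geq2\}.$$

The *gap problem* has $C_0=C$ and $C_1=\mathbb R$. The set $C$ is closed and contains no rational number, so its complement is dense.

If the data were open intervals shrinking to $\theta$, this problem would present a single effect, namely an interval disjoint from $C$. The strategy that answers $C$ until it sees that effect would never retract in $C$ and would retract at most once elsewhere. In those respects the problem is just like the question whether $\theta=0$.

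Worlds in $C$ can be built one level at a time. Start with $\theta_1=0$. Given $\theta_{j-1}$, let $o_j$ be a nearest point of $p_j\mathbb Z$, and choose any $\theta_j$ in the nonempty set

$$F_j=\{x:h_j+2p_{j+1}\leq|x-o_j|\leq p_j/2\}.$$

Then $|\theta_j-\theta_{j-1}|\leq p_j$. So the sequence has a limit $\theta$, and

$$|\theta-\theta_j|\leq\tfrac32p_{j+1},\qquad\operatorname{dist}(\theta,p_j\mathbb Z)\geq h_j+\tfrac12p_{j+1}.\tag{3}$$

In particular, $\theta\in C$.

Each level has a sample size by which a prompt method must notice its gaps. Given $\kappa'>\kappa$, let

$$n_j=\big\lceil2\kappa'^2(\log j)/h_j^2\big\rceil.$$

Then $\log n_j\sim8j\log j$, and

$$h_j\sqrt{n_j}\sim\kappa'\sqrt{2\log j},\qquad p_j\sqrt{n_j}\sim j^2\kappa'\sqrt{2\log j},\qquad p_{j+1}\sqrt{n_j}=O\big(j^{-2}\sqrt{\log j}\big).\tag{4}$$

Since $\log\log n_j\sim\log j$, one has $\kappa\ell_{n_j}\leq h_j\leq\operatorname{dist}(o_j,C)$ for large $j$. So each κ-prompt method satisfies

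$$P_{o_j}(\sigma_{n_j}=1)\geq\tfrac12\qquad\text{for all large }j.\tag{5}$$

Finally, the number of levels reached by sample size $n$ is

$$|\{j:n_j\leq n\}|=(\log n)^{1-o(1)}.\tag{6}$$

Now nature has a simple plan. Near a gap, a prompt method must have an appreciable chance of giving the complex answer. Far from the gaps, an Ockham method has almost none. So nature chooses a world that is near a gap at every even level and far from the gaps at every odd level.

**Proposition 2 (lower bound for Ockham methods)** *In the gap problem there is a world $\theta^\circ\in C$ with the following property. If $0<\kappa<1$ and $0<\alpha<1-\kappa^2$, then each κ-prompt Ockham method satisfies*

$$R_n(\sigma,\theta^\circ)\geq(\log n)^\alpha\qquad\text{for all large }n.$$

*The same holds for κ-prompt methods whose chance in $\theta^\circ$ of violating the razor at $n$ is $O(1/\log n)$.*

*Proof.* Take $\theta_j=o_j+h_j+2p_{j+1}$ for even $j$, and $\theta_j=o_j+p_j/2$ for odd $j\geq3$. Let $\theta^\circ$ be the limit. Choose $\kappa'>\kappa$ with $\alpha<1-\kappa'^2$, and let $\beta_j=P_{\theta^\circ}(\sigma_{n_j}=1)$.

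Suppose that $j$ is even. Then $|\theta^\circ-o_j|\sim h_j$. By (2), (4) and (5),

$$\beta_j\geq\Phi\big(-(\kappa'+o(1))\sqrt{2\log j}\big)=j^{-\kappa'^2+o(1)}.$$

Suppose that $j$ is odd. By (3) and the choice of $\theta_j$, every gap of level at most $j$ is at distance at least $p_j/4$ from $\theta^\circ$. By (4), the chance that $\bar X_{n_j}$ lands in one of them is $O(1/j)$.

For the finer gaps, note that a unimodal density $f$ satisfies $\sum_{a\in\mathbb Z}f(x+ap)\leq1/p+\sup f$. So, for large $j$ and all $i>j$, the chance of landing in a gap of level $i$ is at most

$$2h_i\big(1/p_i+\sqrt{n_j}\big)\leq4/i^2.$$

Thus $P_{\theta^\circ}(\bar X_{n_j}\notin C)=O(1/j)$. Answering 1 when $\bar X_{n_j}\in C$ is a violation, which has chance $O(1/\log n_j)$. Hence $\beta_j=O(1/j)$.

It follows that, for each large even $j$, the chance of answer 1 falls by at least $j^{-\kappa'^2+o(1)}$ between $n_j$ and $n_{j+1}$. Summing and using (6) gives $R_n(\sigma,\theta^\circ)\geq(\log n)^{1-\kappa'^2-o(1)}$. ⊣

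## 6 Efficiency Can Require Violating Ockham's Razor

In the preceding proof, the chance of the complex answer passes through peaks and troughs. Promptness is responsible for the peaks, but the razor is responsible for the troughs. A method that sometimes gives the complex answer for no evidential reason can fill the troughs in. It can then lower the resulting, nearly level chance slowly to zero, paying for the descent only once. The question is how level the chance can be made.

The next two propositions answer that question. Their proofs are in the appendix.

**Proposition 3 (upper bounds)** *Consider any nested problem in any finite dimension. Let $\kappa>0$, $\varepsilon>0$ and $\alpha\geq0$.*

1. *If $\alpha>1-\pi^2\kappa^2/4$, then some κ-prompt solution satisfies*
$$R_n(\sigma,\theta)\leq k+\varepsilon(\log n)^\alpha\qquad\text{for all }n\geq3,\text{ all }k,\text{ and all }\theta\in T_k.$$
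2. *If $\alpha>1-\kappa^2$, then some κ-prompt Ockham solution satisfies the same bound.*

*In both cases the solution can be taken to be deterministic and never to suspend judgment.*

In particular, total retractions of at most $k+\varepsilon$ are achievable whenever $\kappa>2/\pi$. That constant cannot be lowered.

**Proposition 4 (lower bound for all solutions)** *Let $0<\kappa<2/\pi$ and $0<\alpha<1-\pi^2\kappa^2/4$. For each κ-prompt solution to the gap problem there exists $\theta\in C$ such that*

$$R_n(\sigma,\theta)\geq(\log n)^\alpha\qquad\text{for all large }n.$$

Kelly calls a solution *strongly beaten* when a competitor does better in the worst case over every complexity class. With infallible data, that is the fate of solutions that violate the razor. With normal data and a common schedule, it can be the fate of every solution that obeys it.

**Corollary 1 (the razor is strongly beaten)** *Let $2/\pi<\kappa<1$ and $\varepsilon>0$. In the gap problem:*

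1. *each κ-prompt Ockham solution has infinite worst-case retractions over both $T_0$ and $T_1$;*
2. *some κ-prompt solution has worst-case retractions at most $\varepsilon$ over $T_0$ and at most $1+\varepsilon$ over $T_1$;*
3. *counting errors does not affect the comparison, since each κ-prompt solution has an infinite worst-case expected number of errors over both classes.*

*Proof.* Statement 1 holds over $T_0$ by proposition 2. It holds over $T_1$ because $T_1$ is dense and $R_n(\sigma,\cdot)$ is continuous. Statement 2 is proposition 3.1 with $\alpha=0$.

For statement 3, let $\theta\in C$ be an endpoint of a component of $T_1$. For large $n$, there is a point at distance $\kappa\ell_n$ from both $\theta$ and $C$. By (2),

$$P_\theta(\sigma_n=1)\geq\Phi\big(-\kappa\sqrt{2\log\log n}\big),$$

and these numbers have infinite sum. Also, $\sum_{t\leq n}P_\theta(\sigma_t=0)\to\infty$. By continuity and density, the expected number of errors is therefore unbounded over $T_1$. ⊣

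At higher speeds everyone retracts without bound, but Ockham methods do so faster. Let the *retraction exponent* of a solution to the gap problem be the infimum of the $\alpha\geq0$ for which $\sup_{\theta\in C}R_n(\sigma,\theta)=O((\log n)^\alpha)$. Propositions 2–4 immediately yield the following.

**Corollary 2 (the exact trade-off)** *Let $\kappa>0$. In the gap problem, the infimum of the retraction exponent is*

$$\big(1-\pi^2\kappa^2/4\big)_+\ \text{ over κ-prompt solutions},\qquad\big(1-\kappa^2\big)_+\ \text{ over κ-prompt Ockham solutions}.$$

By proposition 3, no nested problem requires a larger exponent, in any complexity class, for the excess of retractions over the benchmark.

## 7 Conclusion

For nested, closed hypotheses about a normal mean, the bound of $k+\varepsilon$ retractions in complexity $k$ is available to κ-prompt solutions as follows.

| | Ockham solutions | Arbitrary solutions |
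|---|---|---|
| Semialgebraic problems, any $\kappa>0$ | always | always |
| Closed problems, $\kappa>1$ | always | always |
| Closed problems, $2/\pi<\kappa<1$ | infinite retractions can be forced | always |
| Closed problems, $\kappa<2/\pi$ | infinite retractions can be forced | infinite retractions can be forced |

In terms of time, suppose that you promise finite retractions in the gap problem, together with recognition of each small effect $D$ from sample size $A\,D^{-2}\log\log(1/D)$ onward. The critical value of $A$ is $8/\pi^2$. If you also promise to obey Ockham's razor, it is $2$. The razor thus raises the guaranteed sample size by a factor of $\pi^2/4$.

None of this contradicts Kelly's theorems, which concern infallible data. Nor does it tell against a general preference for simplicity: the winning method in corollary 1 gives the complex answer with chance at most $\varepsilon$ in every simple world. It does show that two features of the deterministic theory cannot both be kept once power is counted in this way and no assumption is made about the shape of the hypotheses: that the argument depends only on the forcible sequences of answers, and that efficiency forbids every chance of violating the razor.

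Some questions remain. (1) The results do not say whether finite retractions are possible at the critical values themselves, $\kappa=2/\pi$ for arbitrary solutions and $\kappa=1$ for Ockham solutions. (2) The gap problem is deliberately irregular, and by proposition 1 no semialgebraic problem could replace it. A geometric characterization of the hypotheses for which speed and retractions conflict is lacking. (3) The proofs assume normal data with known covariance. Other sampling models are not treated here.

## 8 References

Agrawal, S., Ram, A., and Ramdas, A. (2026). "On Stopping Times of Power-one Sequential Tests: Tight Lower and Upper Bounds", arXiv:2504.19952.

Berger, R. (1989). "Uniformly More Powerful Tests for Hypotheses Concerning Linear Inequalities and Normal Means", *Journal of the American Statistical Association* 84: 192–199.

Darling, D. and Robbins, H. (1967). "Iterated Logarithm Inequalities", *Proceedings of the National Academy of Sciences* 57: 1188–1192.

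Farrell, R. (1964). "Asymptotic Behavior of Expected Sample Size in Certain One Sided Tests", *Annals of Mathematical Statistics* 35: 36–72.

Genin, K. (2018). *The Topology of Statistical Inquiry*. Ph.D. thesis, Carnegie Mellon University.

Genin, K. and Kelly, K. (2017). "The Topology of Statistical Verifiability", *Proceedings of TARK 2017*, arXiv:1707.09378.

Hannan, E. and Quinn, B. (1979). "The Determination of the Order of an Autoregression", *Journal of the Royal Statistical Society B* 41: 190–195.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Berlin: Springer.

Kelly, K. (2007). "Ockham's Razor, Empirical Complexity, and Truth-finding Efficiency", *Theoretical Computer Science* 383: 270–289.

Kelly, K. and Mayo-Wilson, C. (2010a). "Ockham Efficiency Theorem for Stochastic Empirical Methods", *Journal of Philosophical Logic* 39: 679–712.

Kelly, K. and Mayo-Wilson, C. (2010b). "Causal Conclusions that Flip Repeatedly and Their Justification", *Proceedings of UAI 2010*, arXiv:1203.3488.

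Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge: Cambridge University Press.

Linnik, Yu. (1968). *Statistical Problems with Nuisance Parameters*. Providence: American Mathematical Society.

Perlman, M. and Wu, L. (1999). "The Emperor's New Tests", *Statistical Science* 14: 355–369.

Stefanski, L. and Carroll, R. (1990). "Deconvoluting Kernel Density Estimators", *Statistics* 21: 169–184.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge: Cambridge University Press.

van der Maas, G. (1954). "A Simplified Calculation for Dolph-Tchebycheff Arrays", *Journal of Applied Physics* 25: 121–124.

van Garderen, K. and van Giersbergen, N. (2021). "A Nearly Similar Powerful Test for Mediation", arXiv:2012.11342.

## 9 Appendix: Proofs of Propositions

The upper bounds are obtained by averaging an ordinary threshold rule against a signed measure. Decisions are made along a geometric sequence of sample sizes, a standard device for iterated logarithm bounds (cf. Darling and Robbins 1967).

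A *kernel family of rate $b$* is a family of finite, real, signed measures $\nu_c$ on $\mathbb R^d$, defined for large $c$ and each of total mass one, such that:

- (K1) the mass of the negative part of $\nu_c$ tends to zero as $c\to\infty$;
- (K2) $\int_{|x|\geq\eta c}|\nu_c*\gamma|\to0$ for each $\eta>0$;
- (K3) $\int_{|x|\geq c}|\nu_c*\gamma|\leq e^{-b^2c^2/2}$ for all large $c$.

The unit mass at the origin is a kernel family of every rate $0<b<1$. Lemma 3 supplies a family of every rate $0<b<\pi/2$.

Suppose that a family of rate $b$ is given, and that $\alpha\geq0$ and $\alpha>1-b^2\kappa^2$. Choose $0<\kappa_0<\kappa_1<\kappa$ and $q>1$ such that, with $\lambda=b^2\kappa_0^2$,

$$\lambda+\alpha>1,\qquad\kappa_1\sqrt q<\kappa.$$

For large $j$, put

$$N_j=\lceil q^j\rceil,\qquad c_j=\kappa_0\sqrt{2\log j},\qquad r_j=\kappa_1\sqrt{2(\log j)/N_j}.$$

For a nonempty, closed set $S$, define

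$$y_j^S(x)=\nu_{c_j}\big\{u:\operatorname{dist}(x+u/\sqrt{N_j},S)>r_j\big\},\qquad Y_j^S(\theta)=E_\theta\,y_j^S(\bar X_{N_j}).\tag{7}$$

By the choice of $q$, there exists $\delta>0$ such that, for all large $j$,

$$N_j\leq n<N_{j+1}\quad\Longrightarrow\quad\kappa\ell_n\geq(1+\delta)r_j.\tag{8}$$

Both methods below use large integers $J_0<J_1<\cdots$ and answer 0 before sample size $N_{J_0}$. *Block $j$* consists of the sample sizes $N_j\leq n<N_{j+1}$. *Phase $l$* consists of the blocks with $J_l\leq j<J_{l+1}$. In phase $l$, only the answers $0,\ldots,m_l$ are used, where $m_l=\min(l+1,m)$.

Assume without loss of generality that $\varepsilon\leq1$. Since $N_j\leq n$ implies $j\leq\log n/\log q$, lemma 1 allows each $J_i$ to be chosen so large that, for all $S$, all $\theta$, and all $n\geq N_{J_i}$,

$$|Y^S_{J_i}(\theta)|+\sum_{j>J_i,\ N_j\leq n}|Y^S_j(\theta)-Y^S_{j-1}(\theta)|\leq[\theta\notin S]+\varepsilon2^{-i-2}(\log n)^\alpha.\tag{9}$$

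**Proof of proposition 3.1.** Choose $b<\pi/2$ with $\alpha>1-b^2\kappa^2$, and take a kernel family of rate $b$ (by lemma 3). Let $\eta_l=\varepsilon2^{-l-5}$. By (K1), one may also require of $J_l$ that the negative mass of $\nu_{c_j}$ be at most $\eta_l/(l+2)$ for all $j\geq J_l$.

At the start of block $j$ in phase $l$, compute

$$y_{-1}=1,\qquad y_i=y_j^{C_i}(\bar X_{N_j})\quad(0\leq i<m_l),\qquad y_{m_l}=0.$$

Select answer $k\in\{0,\ldots,m_l\}$ with chance

$$\frac{\eta_l}{m_l+1}+(1-\eta_l)(y_{k-1}-y_k),$$

and keep it throughout the block. These numbers sum to one. They are nonnegative because the $C_i$ are nested, so that $y_{k-1}-y_k$ is the $\nu_{c_j}$-measure of a set. The randomization can be drawn from $X_1-X_2$, which is independent of $\bar X_{N_j}$. So the method can be made deterministic.

Fix $i<m$. Before phase $i$, one has $z_n(i)=0$. In block $j$ of a phase $l\geq i$,

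$$z_n(i)=\eta_l\frac{m_l-i}{m_l+1}+(1-\eta_l)Y_j^{C_i}(\theta).$$

Since $-1\leq Y_j^{C_i}\leq2$, this differs from $Y_j^{C_i}(\theta)$ by at most $2\eta_l$. Hence the method is a solution (by lemma 1.1), and it is κ-prompt (by lemma 1.1 and (8)).

Within a phase, $z_n(i)$ changes by no more than $Y_j^{C_i}(\theta)$ does. The changes of phase contribute at most an additional

$$2\eta_i+\sum_{l>i}(2\eta_{l-1}+2\eta_l)=8\eta_i=\varepsilon2^{-i-2}.$$

So, by (9), $V_n(i)\leq[\theta\notin C_i]+\varepsilon2^{-i-1}(\log n)^\alpha$ for $n\geq3$. Apply (1). ⊣

**Proof of proposition 3.2.** Choose $b<1$ with $\alpha>1-b^2\kappa^2$, and let each $\nu_c$ be the unit mass at the origin. For $n$ in block $j$ of phase $l$, let $\sigma_n$ be the least $i$ such that

$$i=m_l,\quad\text{or}\quad\operatorname{dist}(\bar X_{N_j},C_i)\leq r_j,\quad\text{or}\quad\bar X_t\in C_i\text{ for some }N_j\leq t\leq n.$$

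The last clause makes the method Ockham.

Let $i<m_l$. At the start of the block, $z_n(i)=Y_j^{C_i}(\theta)$. Within the block it is nonincreasing, and its total decrease is at most

$$e_j=P\Big(\max_{N_j\leq t\leq N_{j+1}}|\bar X_t-\bar X_{N_j}|>r_j\Big).$$

Since $\operatorname{Cov}(\bar X_s,\bar X_t)=I_d/\max(s,t)$, the increments $\bar X_{t+1}-\bar X_t$ are independent, centered normal vectors. Lévy's maximal inequality and (K3) give, for large $j$,

$$e_j\leq2P\big(|\bar X_{N_{j+1}}-\bar X_{N_j}|>r_j\big)\leq2P(|Z|>c_j)\leq2j^{-\lambda}.$$

Convergence and promptness follow as before. The changes within block $j$ add at most $2e_j$ to the variation bounded in (9), and

$$\sum_{j\geq J_i,\ N_j\leq n}2e_j\leq4\Big(\frac{\log n}{\log q}\Big)^{\alpha}\sum_{j\geq J_i}j^{-\lambda-\alpha}.$$

For $J_i$ sufficiently large, this is at most $\varepsilon2^{-i-2}(\log n)^\alpha$. Apply (1). ⊣

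**Proof of proposition 4.** Return to the notation of section 5. Choose $\kappa'>\kappa$ and $\tau$ such that

$$\pi^2\kappa'^2/4<\tau<1-\alpha.$$

Let $\beta_j(x)=P_x(\sigma_{n_j}=1)$. By sufficiency of the sample mean,

$$\beta_j(o_j+x/\sqrt{n_j})=(\phi_j*\gamma)(x)$$

for some measurable $\phi_j$ with values in $[0,1]$. In particular, $|\beta_j'|\leq\sqrt{n_j}$.

Choose $\theta_2\in F_2$ arbitrarily. For $j\geq3$, put $a_j=\beta_{j-1}(\theta_{j-1})$, and choose $\theta_j$ in the compact set $F_j$ so as to maximize $|\beta_j(\theta_j)-a_j|$. Let $\theta\in C$ be the limit. By (3) and (4),

$$\sum_j|\beta_j(\theta)-\beta_j(\theta_j)|<\infty.\tag{10}$$

Since $\sigma$ is a solution, $\beta_j(\theta)\to0$. Hence $a_j\to0$.

I claim that $|\beta_j(\theta_j)-a_j|\geq j^{-\tau}$ for all large $j$. Suppose that the inequality fails for infinitely many $j$. For each such $j$, one has $|\beta_j-a_j|<j^{-\tau}$ throughout $F_j$. Apply lemma 4 with

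$$\psi=\phi_j-a_j,\qquad B=\sqrt{2\tau\log j},\qquad c=(h_j+2p_{j+1})\sqrt{n_j}.$$

Its hypotheses hold when $j$ is large, because (4) gives $B^2\leq p_j\sqrt{n_j}/2$ and

$$2B/\pi-c\sim\big(2\sqrt\tau/\pi-\kappa'\big)\sqrt{2\log j},$$

which is a positive multiple of $B$. The lemma yields $\beta_j(o_j)-a_j\to0$ along these $j$. That contradicts (5), and the claim is proved.

By the claim and (10), the variation of $\beta_2(\theta),\ldots,\beta_J(\theta)$ is at least a positive constant times $J^{1-\tau}$ for large $J$. A sequence in $[0,1]$ with variation $v$ has total decrease at least $(v-1)/2$. So, by (6), $R_n(\sigma,\theta)\geq(\log n)^{1-\tau-o(1)}$. ⊣

## 10 Appendix: Lemmas

The analytic tools below are classical. The factors in lemma 2 are those of van der Maas (1954). The division by a normal characteristic function in lemma 3 is the usual deconvolution device (Stefanski and Carroll 1990). Lemma 4 uses the logarithmic integral (Koosis 1988, chapter III). The Fourier transform is $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}\,dx$.

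**Lemma 1 (one crossing)** *Let $Y_j^S$ be defined by (7).*

1. *If $\theta\in S$, then $Y_j^S(\theta)\to0$. For each $\delta>0$, $Y_j^S(\theta)\to1$ uniformly over the $\theta$ with $\operatorname{dist}(\theta,S)\geq(1+\delta)r_j$.*
2. *For each $\varepsilon'>0$ and all sufficiently large $J$, the following holds for all $S$, $\theta$ and $J'\geq J$:*
$$|Y_J^S(\theta)|+\sum_{J<j\leq J'}|Y_j^S(\theta)-Y_{j-1}^S(\theta)|\leq[\theta\notin S]+\varepsilon'(J')^\alpha.$$

*Proof.* Write $Y_j=Y_j^S(\theta)$ and $t_j=\operatorname{dist}(\theta,S)/r_j$. Then

$$Y_j=\int\big[\operatorname{dist}(\theta+x/\sqrt{N_j},S)>r_j\big]\,(\nu_{c_j}*\gamma)(x)\,dx.$$

Distance to $S$ is 1-Lipschitz, and $\nu_{c_j}*\gamma$ has integral one. So

$$\big|Y_j-[t_j>1]\big|\leq\int_{|x|\geq(\kappa_1/\kappa_0)c_j|t_j-1|}|\nu_{c_j}*\gamma|.\tag{11}$$

Statement 1 follows by (K2).

For $J$ large and $j\geq J$, one has $t_{j+1}\geq q^{1/4}t_j$. Fix $0<\eta<\kappa_0/\kappa_1$ with $(1+\eta)/(1-\eta)<q^{1/4}$. At most one $j\geq J$ satisfies $|t_j-1|<\eta$. At that index, let $I_j$ be the point of $[0,1]$ nearest to $Y_j$. At all other indices, let $I_j=[t_j>1]$. The sequence $(I_j)$ is nondecreasing, lies in $[0,1]$, and vanishes if $\theta\in S$. So the left side of statement 2 is at most

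$$[\theta\notin S]+2\sum_{j=J}^{J'}|Y_j-I_j|.$$

If $|t_j-1|\geq\kappa_0/\kappa_1$, then $|Y_j-I_j|\leq j^{-\lambda}$, by (11) and (K3). By geometric growth, the number of other indices is bounded independently of $S$, $\theta$ and $J$. At those indices, $|Y_j-I_j|$ tends to zero uniformly as $J\to\infty$. This follows from (K1) at the exceptional index, and from (11) and (K2) at the rest. Hence

$$\sum_{j=J}^{J'}|Y_j-I_j|\leq o(1)+(J')^\alpha\sum_{j\geq J}j^{-\lambda-\alpha}.$$

Since $\lambda+\alpha>1$ and $\alpha\geq0$, statement 2 follows. ⊣

**Lemma 2 (a window)** *Let $0<b<\pi/2$. There exist $v>1$, $L>0$, and a smooth function supported in the ball of radius $L$ in $\mathbb R^d$ whose Fourier transform $W$ is real and even on $\mathbb R^d$ and satisfies*

$$W(0)=1,\qquad|W(\xi)|\leq\exp\big(-Lv\min(|\xi|^2,b^2)/2\big).$$

*Proof.* Choose $v>1$ such that $M=2bv^2/\pi<1$. For $s,t\geq0$, let

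$$g_s(t)=s-\sqrt{(s^2-t^2)_+}.$$

On $(0,b)$, define the measure

$$\mu(ds)=\frac{2v^2}{\pi}\frac{s\,ds}{\sqrt{b^2-s^2}}.$$

It has mass $M$, and $\int s^{-1}\mu(ds)=v^2$. The substitution $u=s^2$ gives $\int\sqrt{(s^2-t^2)_+}\,\mu(ds)=v^2(b^2-t^2)_+/2$. Hence

$$\int g_s(t)\,\mu(ds)=v^2\min(t^2,b^2)/2.$$

Choose $t_0\in(0,b)$ with $\int_{s>t_0}s^{-1}\mu(ds)>v$. Partition $(0,b)$ into finitely many intervals, with $t_0$ as an endpoint, and let $w_i$ and $s_i$ be the $\mu$-mass and midpoint of the $i$th. The function $g$ is uniformly continuous on $[0,b]^2$, and for $s\leq b$ it is constant in $t\geq b$. So a sufficiently fine partition yields $\delta>0$ with

$$\sum_{s_i>t_0}\frac{w_i}{s_i}>v,\qquad\sum_iw_ig_{s_i}(t)\geq\frac v2\min(t^2,b^2)+\delta\quad\text{for all }t\geq t_0.\tag{12}$$

Define an entire function on $\mathbb C^d$ by

$$H(\zeta)=\prod_i\frac{\cos\big(Lw_i\sqrt{\zeta\cdot\zeta-s_i^2}\big)}{\cosh(Lw_is_i)},\qquad\zeta\cdot\zeta=\zeta_1^2+\cdots+\zeta_d^2.$$

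Then $H(0)=1$. At a real point of norm $t$, the $i$th factor has modulus at most $\min(1,2e^{-Lw_ig_{s_i}(t)})$. So, by the second part of (12), $H$ obeys the required bound for $t\geq t_0$ once $L$ is large.

For $t\leq t_0<s_i$, concavity of $u\mapsto\log\cosh\sqrt u$ bounds the $i$th factor by

$$\exp\big(-Lw_i\tanh(Lw_is_i)\,t^2/(2s_i)\big).$$

So, by the first part of (12), $H$ also obeys the bound for $t\leq t_0$ once $L$ is large.

From the identity $(\operatorname{Im}\sqrt A)^2=(|A|-\operatorname{Re}A)/2$, one obtains

$$\big|\operatorname{Im}\sqrt{\zeta\cdot\zeta-s^2}\big|\leq|\operatorname{Im}\zeta|+s.$$

Hence $|H(\zeta)|=O(e^{LM|\operatorname{Im}\zeta|})$. By the Paley–Wiener–Schwartz theorem (Hörmander 1983, theorem 7.3.1), an entire function with this bound is the transform of a distribution supported in the ball of radius $LM$. Convolve that distribution with a smooth, even probability density supported in the ball of radius $L(1-M)$. This multiplies $H$ on $\mathbb R^d$ by a real, even function that has modulus at most one and equals one at the origin. The result is as required. ⊣

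**Lemma 3 (nearly positive kernels)** *For each $d$ and each $0<b<\pi/2$, there is a kernel family of rate $b$.*

*Proof.* Take $v,L,W$ from lemma 2, and fix $1<v_2<v_1<v$. Implied constants do not depend on $c$ or $\xi$. Let

$$N=\lfloor c^2/L\rfloor,\qquad U_c(\xi)=W(\xi/c)^N.$$

Then $U_c$ is the transform of a function $u_c$ supported in the ball of radius $NL/c\leq c$.

A derivative of $U_c$ of order at most $d$ is a sum of boundedly many terms. Each is bounded by $|W(\xi/c)|^{N-d}$ times at most $d$ factors of the form $Nc^{-|a|}|(\partial^aW)(\xi/c)|$, with $|a|\geq1$. Each such factor is $O(1+|\xi|)$, because $N=O(c^2)$, the derivatives of $W$ are bounded, and $\nabla W(0)=0$. For large $c$, one has $(N-d-1)Lv\geq v_1c^2$. Hence, for $|a|\leq d$,

$$|\partial^aU_c(\xi)|=O\Big((1+|\xi|)^d\,|W(\xi/c)|\,e^{-v_1\min(|\xi|^2,b^2c^2)/2}\Big).\tag{13}$$

Let $\chi$ be a smooth, even, real function equal to one for $|\xi|\leq b$ and to zero for $|\xi|\geq b\sqrt{v_1/v_2}$. Let $\nu_c$ have the density whose transform is

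$$\hat\nu_c(\xi)=U_c(\xi)\,\chi(\xi/c)\,e^{|\xi|^2/2}.$$

This density is real and has integral one. On the support of $\chi(\xi/c)$, one has $v_1\min(|\xi|^2,b^2c^2)\geq v_2|\xi|^2$. So, by (13), the derivatives of $\hat\nu_c$ of order at most $d$ are

$$O\big((1+|\xi|)^{2d}e^{-(v_2-1)|\xi|^2/2}\big).\tag{14}$$

Let $-Q$ be the Hessian of $W$ at the origin. The bound in lemma 2 implies $Q/L\geq vI_d$. Since $U_c(\xi)\to e^{-\xi\cdot Q\xi/(2L)}$, the functions $\hat\nu_c$ converge pointwise to the transform of the centered normal density with the positive definite covariance $Q/L-I_d$. By (14) and Fourier inversion, the densities converge uniformly.

The Cauchy–Schwarz inequality and Plancherel's theorem give, for Schwartz functions $f$ and $A\geq0$,

$$\int_{|x|\geq A}|f|=O\Big((1+A)^{-d/2}\sum_{|a|\leq d}\|\partial^a\hat f\|_2\Big).\tag{15}$$

By (14) and (15), the tails of the densities are uniformly small. So they converge in $L^1$ to a fixed probability density. Both (K1) and (K2) follow.

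Finally, $u_c-\nu_c*\gamma$ has transform $U_c(\xi)(1-\chi(\xi/c))$, which vanishes for $|\xi|\leq bc$. Since $W$ is a Schwartz function, (13) and (15) give

$$\|u_c-\nu_c*\gamma\|_1\leq c^{O(1)}e^{-v_1b^2c^2/2}\leq e^{-b^2c^2/2}$$

for large $c$. As $u_c$ vanishes for $|x|>c$, this proves (K3). ⊣

**Lemma 4 (flatness spreads into a gap)** *Let $B\geq1$ and $0<c<2B/\pi$. Let $f=\psi*\gamma$ on $\mathbb R$, where $\psi$ is measurable and $|\psi|\leq1$. If $|f(x)|\leq e^{-B^2/2}$ whenever $c\leq|x|\leq B^2$, then*

$$|f(0)|\leq9B^2\exp\big(-(2B/\pi-c)^2/2\big).$$

*Proof.* The function $f$ extends to an entire function with $|f(x+iu)|\leq e^{u^2/2}$. Put $F(z)=f(z)e^{-z^2/(2B^2)}$. For real $\xi$, let $u=\min(|\xi|,B)$, and shift the contour defining $\hat F(\xi)$ to the line $\operatorname{Im}z=-u\operatorname{sgn}\xi$. This gives

$$|\hat F(\xi)|\leq\sqrt{2\pi}\,B\,e^{u^2/2+1/2-u|\xi|}\leq5Be^{-u|\xi|/2}.\tag{16}$$

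Let

$$G(z)=\int_{-c}^cF(x)e^{-izx}\,dx.$$

By the hypothesis, the bound $|f|\leq1$, and the tail bound $2\Phi(-B)\leq e^{-B^2/2}$,

$$|G(\xi)-\hat F(\xi)|\leq\int_{|x|\geq c}|F|\leq6Be^{-B^2/2}.\tag{17}$$

So $|G(t)|\leq11Be^{-\Omega(t)}$ for real $t$, where $\Omega(t)=\min(t^2,B^2)/2$.

The functions $e^{icz}G(z)$ and $e^{-icz}G(z)$ are bounded in the upper and lower half-planes, respectively. The logarithm of the modulus of a bounded analytic function on a half-plane is at most the Poisson integral of its boundary values. So, for real $\xi$ and $y>0$,

$$\log|G(\xi\pm iy)|\leq cy+\log(11B)-\frac1\pi\int\frac{y\,\Omega(t)}{(t-\xi)^2+y^2}\,dt.$$

The integral is smallest at $\xi=0$. For $\Omega$ is a positive mixture of the functions $[|t|>s]$, and a Cauchy distribution of given scale assigns the most mass to the interval $|t|\leq s$ when it is centered at zero. Moreover, $\int\Omega(t)t^{-2}\,dt=2B$ and $\Omega(t)\leq t^2/2$. Hence

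$$\frac1\pi\int\frac{y\,\Omega(t)}{t^2+y^2}\,dt=\frac y\pi\int\frac{\Omega(t)}{t^2}\,dt-\frac{y^3}\pi\int\frac{\Omega(t)}{t^2(t^2+y^2)}\,dt\geq\frac{2By}\pi-\frac{y^2}2.$$

Take $y=2B/\pi-c$. Then $|G|\leq11Be^{-y^2/2}$ on both lines $\operatorname{Im}z=\pm y$. Since $G$ is bounded between them, the three lines theorem gives the same bound on the real axis. As $y<B$, it follows from (17) that $|\hat F|\leq17Be^{-y^2/2}$ there.

Use this last bound for $|\xi|\leq B$, and use (16) for $|\xi|>B$. Fourier inversion then yields

$$|f(0)|=|F(0)|\leq\frac{34B^2e^{-y^2/2}+20e^{-B^2/2}}{2\pi}\leq9B^2e^{-y^2/2}.\qquad\dashv$$
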